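# Semi-Supervised Huber Regression under Contamination: Optimal Rates and the Necessity of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (2022) showed that unlabeled data allow kernel Huber regression to reach the rate $N^{-r/(2r+s)}$, where $r$ and $s$ are the regularity and capacity exponents. Their theorem needs $r+s\ge 1/2$, moments of all orders, an uncorrupted sample and $N^{(1+s)/(2r+s)}$ inputs. We strengthen it and prove a converse. First, we give a polynomial-time Huber-type estimator with the minimax error $N^{-r/(2r+s)}+\sqrt{\log(1/\delta)/N}+\sqrt\eta$ for all $0<r,s\le1$. It needs only a bounded conditional second moment and, up to logarithms, at most $N$ unlabeled points. An adversary may replace a fraction $\eta$ of the labeled pairs. Second, we show that for every $r<1/2$ no polynomial-time algorithm attains the exponent $1/2$ of $\eta$ without clean unlabeled data. This holds under exponential hardness of continuous learning with errors, and unconditionally for statistical query algorithms. The threshold $r=1/2$ is exact.

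**Keywords:** robust regression; Huber loss; reproducing kernel Hilbert space; unlabeled data; computational lower bounds

**MSC:** 62G08; 62G35; 68Q32

## 1. Introduction

Least squares is sensitive to heavy tails and to gross errors in the data. The Huber loss [1] is the classical remedy. Its kernel version resists corrupted labels [2], and in linear models it can be combined with a filter that handles corrupted inputs [3]. Li and Neykov [4] recently found the minimax risk over star-shaped classes under finite variance and adversarial corruption. Their procedure searches a tree of packings and needs the $L^2$ norm of the input distribution, up to equivalence.

Unlabeled data enter kernel regression when the target lies outside the reproducing kernel Hilbert space (RKHS) [5]. In the notation of Section 2, supervised spectral methods are optimal on clean data when $2r+s>1$ [6]. They are optimal in a wider range under an embedding assumption [7], and related results allow finitely many moments [8,9]. Wang, Wang, Peng, Li and Yin [10] used unlabeled data to obtain the optimal rate for Huber regression when $r+s\ge1/2$. Their evidence that unlabeled data help is a comparison of two upper bounds, which leaves open whether such data are ever needed.

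Let $\mathcal X$ be a compact subset of a Euclidean space. Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f^*(x)=\mathbb E(Y|X=x)$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. Let $(X_i,Y_i)_{i=1}^N$ be independent draws from $\rho$. We observe an *$\eta$-corrupted sample* $D=\{(x_i,y_i)\}_{i=1}^N$, where $0\le\eta<1$. This means that $(x_i,y_i)=(X_i,Y_i)$ for all but at most $\eta N$ indices. The other pairs are chosen by a possibly randomized adversary who sees all the data. We may also observe $\tilde N$ *clean unlabeled points*, drawn independently from $\rho_{\mathcal X}$.

Let $K$ be a Mercer kernel with $\sup_xK(x,x)\le1$ and RKHS $(\mathcal H_K,\|\cdot\|_K)$, and put $K_x=K(x,\cdot)$. The Huber loss is $\ell_\sigma(u)=u^2$ for $|u|\le\sigma$ and $\ell_\sigma(u)=2\sigma|u|-\sigma^2$ otherwise. The estimator of [10] is

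$$\arg\min_{f\in\mathcal H_K}\Big\{\frac1{N+\tilde N}\sum_{i=1}^{N+\tilde N}\ell_\sigma(y_i^*-f(x_i^*))+\lambda\|f\|_K^2\Big\},\tag{1}$$

where the observed labels are multiplied by $(N+\tilde N)/N$ and the unlabeled points receive the label $0$.

We use the unlabeled points in a different way: they determine weights for the labeled pairs, and they supply the curvature that the Huber loss lacks at large arguments. The resulting estimator is minimax optimal for all $0<r,s\le1$ and all $\eta$, which no tuning of (1) achieves. We then show that efficient algorithms need unlabeled data exactly when the regularity condition does not place $f^*$ in $\mathcal H_K$.

## 2. Assumptions and Main Results

Let $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$. We keep the regularity and capacity conditions of [10]:

$$f^*=L_K^rh,\qquad\|h\|_\rho\le R,\qquad 0<r\le1,\tag{2}$$

$$\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0,\qquad0<s\le1.\tag{3}$$

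In place of the Bernstein condition on all conditional moments of $Y$, we assume only that, after rescaling,

$$\mathbb E(Y^2|X)\le1.\tag{4}$$

We may therefore take $|f^*|\le1$ everywhere. Constants denoted by $C,c,c_0,c_1,c_2$ depend only on $r,s,R,C_0$. For $0<\delta<1$ put

$$t=\log\frac4\delta,\qquad\theta=\min\{1,2r+s\},\qquad\varepsilon=\max\Big\{N^{-\frac r{2r+s}},\ \sqrt{t/N},\ \sqrt\eta\Big\}.$$

Let $\psi_b(u)=\max\{-b,\min\{u,b\}\}$ and $\omega(u)=(|u|-1)_+$. The estimator rests on the identity

$$u^2=\ell_1(u)+\omega(u)^2.\tag{5}$$

The first term is Lipschitz and is estimated from the corrupted sample. The second is estimated from a set of *reference inputs*.

**The estimator.** Fix $\lambda>0$ and an integer $B$. If $\lambda>1$, put $\hat f=0$. Otherwise split the reference inputs into $B$ consecutive blocks of equal size $m$, discarding the remainder. For a block $U$ write $\|g\|_U^2=\frac1m\sum_{u\in U}g(u)^2$, and carry out two steps.

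1. Choose $w\in[0,1]^N$ to maximize $\sum_iw_i$, up to an additive error $1$, subject to
$$\frac1N\sum_{i=1}^Nw_i(1+y_i^2)g(x_i)^2\le16\big(\|g\|_U^2+\lambda\|g\|_K^2\big)\quad\text{for all }g\in\mathcal H_K.\tag{6}$$
2. Choose $f_U\in\mathcal H_K$ to minimize, up to an additive error $\lambda^{2r}$,
$$F_U(f)=\frac1N\sum_{i=1}^Nw_i\big[\ell_1(f(x_i))-2y_if(x_i)\big]+9\|\omega(f)\|_U^2+\lambda\|f\|_K^2.\tag{7}$$

The output $\hat f$ is the pointwise median of the $B$ functions $\psi_1(f_U)$.

Both steps can be restricted to the span of the $N+m$ kernel sections involved. Step 1 is then a semidefinite program and Step 2 is a strongly convex problem. Given the Gram matrix, $\hat f$ is therefore computable in polynomial time.

Up to the constant $y_i^2$, the loss in (7) is the squared residual, continued linearly once the prediction leaves $[-1,1]$. It is the matching loss [11] of Huber's score $\psi_1$. Spectral constraints such as (6) come from robust mean estimation; see [12,3].

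### 2.1. Convergence in Supervised Learning

Without unlabeled data, the observed inputs serve as reference inputs.

**Theorem 1.** *Assume (2)–(4) and put $\xi=\min\{1,\eta+t/N\}$. Use the reference inputs $x_1,\dots,x_N$ with*

$$B=\lceil128t+8\eta N\rceil,\qquad\lambda=\max\big\{\varepsilon^{1/r},\ (c_1\xi\log^3(e/\xi))^{1/\theta}\big\},$$

*where $c_1$ is a large enough constant. With probability at least $1-\delta$,*

$$\|\hat f-f^*\|_\rho\le C\Big[\varepsilon+\big(\xi\log^3(e/\xi)\big)^{r/\theta}\Big].$$

**Remark 1.** For $\eta=0$ and fixed $\delta$, the rate is $N^{-r/(2r+s)}$, with a logarithmic factor if $2r+s\le1$. The supervised rate in [10] for $r<1/2$ is $N^{-r/(1+s)}$. For general $\eta$, the bound is $O(\varepsilon)$ if $r>1/2$, and $O(\varepsilon)$ up to a logarithm if $r=1/2$. If $r<1/2$, the exponent $r/\theta$ of $\eta$ is less than $1/2$.

### 2.2. Convergence in Semi-Supervised Learning

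Clean unlabeled points restore the exponent $1/2$ for every $r$.

**Theorem 2.** *Assume (2)–(4) and $\varepsilon\le1$. Use as reference inputs*

$$\tilde N\ge c_2\,t\,\varepsilon^{-\theta/r}\log^3(e/\varepsilon)\tag{8}$$

*clean unlabeled points, where $c_2$ is a large enough constant. Take $B=\lceil128t\rceil$ and $\lambda=\varepsilon^{1/r}$. With probability at least $1-\delta$,*

$$\|\hat f-f^*\|_\rho\le C\Big(N^{-\frac r{2r+s}}+\sqrt{\frac{\log(4/\delta)}N}+\sqrt\eta\Big).$$

**Remark 2.** Theorem 2 and Corollary 2 of [10] give $O(N^{-r/(2r+s)}\log^4(8/\delta))$. They assume $\eta=0$, the Bernstein condition, $r+s\ge1/2$ and $N+\tilde N\ge N^{(1+s)/(2r+s)}$. The theorem above drops the first three assumptions and makes the confidence term additive. Moreover,

$$\varepsilon^{-\theta/r}\le\min\big\{N,\ N^{1/(2r+s)},\ \eta^{-\theta/(2r)}\big\},$$

so a nearly linear number of unlabeled points always suffices. The form of the rate agrees with [4]. Here it is reached in polynomial time and without knowledge of $\rho_{\mathcal X}$.

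The next statement shows that the rate is sharp and that a change of algorithm was needed. All our lower bounds use the linear kernel on a Euclidean unit ball, with $R=C_0=1$.

**Proposition 1.** *(a) There are $c,\delta_0>0$ such that the following holds for all $N$, $\eta$ and $\delta<\delta_0$. Every estimator, even one that knows $\rho_{\mathcal X}$, has error at least $c\min\{1,\varepsilon\}$ with probability greater than $\delta$, for some dimension, some $\rho$ satisfying (2)–(4) and some corruption. If $r\le1/2$, one can take $|Y|\le1$.*

*(b) Suppose that $\eta N\ge1$ and $a:=(\eta/32)^{2r/(2r+1)}\le1/4$. For all $\tilde N\ge0$ and $\lambda,\sigma>0$, estimator (1) has error at least $a/2$ with probability at least $1/2$, for some $\rho$ satisfying (2), (3) and $|Y|\le1$ and some corruption.*

Note that $2r/(2r+1)<1/2$ when $r<1/2$.

### 2.3. Necessity of Unlabeled Data

Let $N_\eta=\eta^{-(2r+s)/(2r)}$ be the sample size at which $N^{-r/(2r+s)}=\sqrt\eta$. Let $\mathcal P_\eta$ consist of the distributions with $Y\in\{-1,1\}$ and $X$ in the unit ball of some $\mathbb R^d$, $d\le N_\eta$, that satisfy (2) and (3) for the linear kernel with $R=C_0=1$.

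An algorithm *attains the exponent $\gamma$* if, for all small $\eta$, all $\rho\in\mathcal P_\eta$ and all corruptions, its error is at most $\eta^\gamma$ with probability at least $1/2$. It may be randomized, may know $r,s,\eta,d$, and may output any function.

A *statistical query algorithm* sees no sample. It adaptively submits functions $\chi(x,y)$ with values in $[-1,1]$ and receives $\int\chi\,d\mathbb Q$ up to a given tolerance. Here the corrupted law $\mathbb Q$ is within total variation distance $\eta$ of $\rho$.

For general algorithms we need a hardness assumption.

**Hypothesis (H).** *Let $v$ be a hidden uniformly random unit vector in $\mathbb R^n$. Consider independent pairs $(z,\varphi)$ with $z\sim N(0,I_n)$ and*

$$\varphi=6\sqrt n\,\langle v,z\rangle+e_0\pmod{2\pi},$$

*where $e_0\sim N(0,1)$ is independent of $z$. There is $\kappa>0$ such that no algorithm running in time $e^{\kappa n}$ distinguishes these pairs, with advantage $1/4$ for all large $n$, from pairs in which $\varphi$ is uniform and independent of $z$.*

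This is the continuous learning with errors problem of Bruna, Regev, Song and Tang [13]. The parameters lie in the range where they give a quantum reduction from worst-case lattice problems.

**Theorem 3.** *Let $0<r<1/2$, $0<s\le1$ and $b\ge1$.*

*(a) Assume (H). Consider algorithms that use an $\eta$-corrupted sample of size at most $N_\eta^b$ and at most $1/\eta$ clean unlabeled points, run in time $N_\eta^b$, and output a function that can be evaluated in time $N_\eta^b$. There is $\gamma<1/2$ that no such algorithm attains.*

*(b) Unconditionally, there is $\gamma<1/2$ that is attained by no statistical query algorithm making at most $N_\eta^b$ queries of tolerance $N_\eta^{-b}$.*

*In both parts one can take $\gamma=O(\sqrt r\log(1/r))$ as $r\to0$ with $s$ and $b$ fixed.*

Taking $N=\lceil N_\eta\rceil$ and $\delta=1/2$ in Theorems 1 and 2 gives the following dichotomy. Polynomial time means time polynomial in $N_\eta$.

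**Corollary 1.** *Assume (H). A polynomial-time algorithm that uses no unlabeled data and attains every exponent below $1/2$ exists if and only if $r\ge1/2$. With $O(\eta^{-\theta/(2r)}\log^3(1/\eta))$ clean unlabeled points, the error $O(\sqrt\eta)$ is achieved in polynomial time for every $0<r\le1$.*

**Remark 3.** For $r<1/2$, the number of clean unlabeled points needed thus lies between $\eta^{-1}$ and $\eta^{-\theta/(2r)}$, up to logarithms. The two exponents meet as $r\to1/2$ or $s\to0$. As $r\to0$, the exponent available to supervised algorithms with a given polynomial budget tends to $0$, while the semi-supervised exponent stays at $1/2$.

## 3. Proofs

### 3.1. Useful Estimates

In Sections 3.1 and 3.2 we assume $\lambda\le1$ and $a:=\lambda^r\ge\varepsilon$. Thus

$$\eta\le a^2,\qquad t/N\le a^2,\qquad\mathcal N(\lambda)/N\le C_0a^2.\tag{9}$$

Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf^*$. The spectral theorem and (2) give

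$$\|f_\lambda-f^*\|_\rho\le Ra,\qquad\text{and}\qquad\sqrt\lambda\|f_\lambda\|_K\le Ra\ \text{ if }r\le1/2.\tag{10}$$

We first discard inputs of high leverage, in the spirit of Dunagan and Vempala [14]. This is done only in the analysis.

**Lemma 1.** *There is a closed set $G\subset\mathcal X$ with $\rho_{\mathcal X}(G^c)\le a^2$ such that the operator $T=\int_GK_x\otimes K_x\,d\rho_{\mathcal X}$ on $\mathcal H_K$ satisfies*

$$\langle K_x,(T+\lambda I)^{-1}K_x\rangle_K\le\Lambda:=\max\{1,C_0/s\}\lambda^{-\theta}\quad\text{for }x\in G.$$

*If $\theta=1$, we can and do take $G=\mathcal X$.*

**Proof.** The case $\theta=1$ is immediate, so let $\theta=2r+s$. Put $G_0=\mathcal X$, $T_j=\int_{G_j}K_x\otimes K_x\,d\rho_{\mathcal X}$ and

$$G_{j+1}=\{x\in G_j:\langle K_x,(T_j+\lambda I)^{-1}K_x\rangle_K\le\Lambda\}.$$

By concavity of $\log\det$,

$$\log\det(I+T_j/\lambda)-\log\det(I+T_{j+1}/\lambda)\ge\operatorname{Tr}\big[(T_j+\lambda I)^{-1}(T_j-T_{j+1})\big]\ge\Lambda\rho_{\mathcal X}(G_j\setminus G_{j+1}).$$

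Let $G=\bigcap_jG_j$. Summing over $j$ gives

$$\Lambda\rho_{\mathcal X}(G^c)\le\log\det(I+T_0/\lambda)=\int_\lambda^\infty\mathcal N(u)\frac{du}u\le\frac{C_0}s\lambda^{-s}.$$

Hence $\rho_{\mathcal X}(G^c)\le\lambda^{2r}$. Since $T_j\to T$ in norm, the leverage bound passes to the limit. □

Equip $\mathcal H_K$ with the Hilbert norm

$$\|g\|_\lambda^2=\|1_Gg\|_\rho^2+\lambda\|g\|_K^2,$$

and put $\phi(x)=1_G(x)(T+\lambda I)^{-1}K_x$. Then $\langle g,\phi(x)\rangle_\lambda=1_G(x)g(x)$. In this Hilbert space,

$$\|\phi(x)\|_\lambda^2\le\Lambda,\qquad\mathbb E\,\phi(X)\otimes\phi(X)\preceq I,\qquad\mathbb E\|\phi(X)\|_\lambda^2\le\mathcal N(\lambda).\tag{11}$$

The last bound uses $T\preceq L_K$.

The next lemma adapts the barrier method of [15], which was used for selecting subsamples in [16]. A logarithmic potential gives a dimension-free bound with an exponential tail.

**Lemma 2.** *Let $V_1,\dots,V_N$ be i.i.d. vectors in a separable Hilbert space with $\Sigma=\mathbb EV_1\otimes V_1\preceq I$ and $\operatorname{Tr}\Sigma<\infty$. With probability at least $1-e^{-t}$, one can delete at most $(\operatorname{Tr}\Sigma+t)/\log2$ vectors so that the remaining ones satisfy $\sum V_i\otimes V_i\preceq4NI$.*

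**Proof.** Let $u_i=2N+2i$ and $A_0=0$. At step $i$ put $\beta_i=\langle V_i,(u_iI-A_{i-1})^{-1}V_i\rangle$. If $\beta_i\le1/2$, let $A_i=A_{i-1}+V_i\otimes V_i$. Otherwise delete $V_i$ and let $A_i=A_{i-1}$. By induction, $\|A_i\|<u_i\le4N$.

Let $J_i$ count the deletions up to step $i$. Define

$$\Phi_u(A)=-\log\det(I-A/u)\ge0,\qquad M_i=2^{J_i}e^{\Phi_{u_i}(A_i)},$$

$$\alpha_i=\operatorname{Tr}\big[(u_iI-A_{i-1})^{-1}-u_i^{-1}I\big].$$

The function $u\mapsto\Phi_u(A_{i-1})$ is convex and has derivative $-\alpha_i$ at $u_i$. Hence $\Phi_{u_i}(A_{i-1})\le\Phi_{u_{i-1}}(A_{i-1})-2\alpha_i$.

Keeping $V_i$ multiplies $e^{\Phi_{u_i}}$ by $(1-\beta_i)^{-1}\le1+2\beta_i$. Deleting it multiplies $2^{J_{i-1}}$ by $2\le1+2\beta_i$. In both cases,

$$M_i\le M_{i-1}e^{-2\alpha_i}(1+2\beta_i).$$

Given the past, $\beta_i$ has mean $\operatorname{Tr}[\Sigma(u_iI-A_{i-1})^{-1}]\le\alpha_i+\operatorname{Tr}\Sigma/(2N)$. Thus $\mathbb EM_i\le e^{\operatorname{Tr}\Sigma/N}\mathbb EM_{i-1}$, and so $\mathbb E2^{J_N}\le e^{\operatorname{Tr}\Sigma}$. Markov's inequality finishes the proof. □

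For $g\in\mathcal H_K$ define the loss increment

$$\Delta_g(x,y)=\ell_1(f_\lambda(x)+g(x))-\ell_1(f_\lambda(x))-2yg(x).$$

It is a $2(1+|y|)$-Lipschitz function of $g(x)$ that vanishes at $0$. In particular,

$$\Delta_g(x,y)^2\le8(1+y^2)g(x)^2.\tag{12}$$

Fix a radius $\tau\ge a$. No constant below depends on $\tau$.

**Lemma 3.** *With probability at least $1-3e^{-t}$, for every corruption there is $S\subset\{1,\dots,N\}$ with $|S^c|\le CNa^2$ such that*

$$\frac1N\sum_{i\in S}(1+y_i^2)g(x_i)^2\le8\|g\|_\lambda^2\quad\text{for all }g\in\mathcal H_K,\tag{13}$$

$$\sup_{\|g\|_\lambda\le\tau}\Big|\frac1N\sum_{i\in S}\Delta_g(x_i,y_i)-\mathbb E[1_G\Delta_g]\Big|\le Ca\tau.\tag{14}$$

**Proof.** By (4) and (11), Lemma 2 applies to $V_i=\sqrt{(1+Y_i^2)/2}\,\phi(X_i)$, with $\operatorname{Tr}\Sigma\le\mathcal N(\lambda)$. By Chernoff's bound, at most $2Na^2+t$ of the $X_i$ lie outside $G$, with probability at least $1-e^{-t}$. Let $S$ consist of the indices that are kept in Lemma 2, are uncorrupted and have $X_i\in G$. Then (13) holds, and (9) gives $|S^c|\le CNa^2$.

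For (14) we truncate separately in each direction, as in [17]. Put $b=\tau/a$ and

$$Z=\sup_{\|g\|_\lambda\le\tau}\Big|\frac1N\sum_{i=1}^N\psi_b(1_G\Delta_g)(X_i,Y_i)-\mathbb E\psi_b(1_G\Delta_g)\Big|.$$

Symmetrization and contraction [18, Chapter 11] give, with independent random signs $\epsilon_i$,

$$\mathbb EZ\le C\tau\,\mathbb E\Big\|\frac1N\sum_i\epsilon_i(1+|Y_i|)\phi(X_i)\Big\|_\lambda\le C\tau\sqrt{\mathcal N(\lambda)/N}.$$

The functions in $Z$ are bounded by $b$, and $\mathbb E[1_G\Delta_g^2]\le16\tau^2$ by (12). Bousquet's inequality [18, Chapter 12] and (9) show that, with probability at least $1-e^{-t}$,

$$Z\le2\mathbb EZ+C\big(\tau\sqrt{t/N}+bt/N\big)\le Ca\tau.$$

Since $|u-\psi_b(u)|\le u^2/b$, truncation changes the expectation by at most $16\tau^2/b$. By (12) and (13), it changes the normalized sum over $S$ by at most $64\tau^2/b$. The indices outside $S$ contribute at most $b|S^c|/N$ to the truncated average. So the left side of (14) is at most $Z+80\tau^2/b+b|S^c|/N\le Ca\tau$. □

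**Lemma 4.** *Let $U$ consist of $m$ independent draws from $\rho_{\mathcal X}$, where*

$$m\ge c_0\lambda^{-\theta}\log^3(em)\tag{15}$$

*and $c_0\ge1$ is large enough. With probability at least $15/16$, all of the following hold:*

$$\|f_\lambda-f^*\|_U\le8Ra,\qquad\|1_{G^c}\|_U\le8a,\tag{16}$$

$$\tfrac12\|g\|_\lambda^2\le\|1_Gg\|_U^2+\lambda\|g\|_K^2\le\tfrac32\|g\|_\lambda^2\quad\text{for all }g\in\mathcal H_K,\tag{17}$$

$$\|1_G\,\omega(f^*+g)\|_\rho^2\le2\|\omega(f^*+g)\|_U^2+\tau^2/4\quad\text{whenever }\|g\|_\lambda\le\tau.\tag{18}$$

**Proof.** We show that each of the four statements fails with probability at most $1/64$. For the two in (16), this is Markov's inequality.

By [19, Theorem 3.1], the first two properties in (11) imply

$$\mathbb E\Big\|\frac1m\sum_{u\in U}\phi(u)\otimes\phi(u)-\mathbb E\,\phi\otimes\phi\Big\|\le C\sqrt{\frac{\Lambda\log m}m},$$

provided that the right side is less than $1$. This bound is dimension-free, so it extends to separable Hilbert spaces by projection. Markov's inequality and (15) give (17).

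For (18) we use the following consequence of [20, Theorem 1]. Suppose that a nonnegative loss has a $2$-Lipschitz derivative in the prediction and is at most $b$ on a class of predictors. Let $\mathcal R_m$ be the worst-case Rademacher complexity of the class. Then, with probability at least $63/64$, every predictor in the class has risk at most twice its empirical risk plus $C(\mathcal R_m^2\log^3m+b/m)$.

Apply this to the predictors $1_Gg$ with $\|g\|_\lambda\le\tau$, the label $f^*(x)$ and the loss $(v,y)\mapsto\omega(y+v)^2$. The loss is at most $v^2$ because $|f^*|\le1$. By (11), we can take $b=\Lambda\tau^2$ and $\mathcal R_m^2\le\Lambda\tau^2/m$. The additive term is then at most $\tau^2/4$ by (15). □

### 3.2. Error Decomposition

Call a block *good* if it satisfies (16)–(18).

**Proposition 2.** *There is a constant $\Gamma\ge1$ such that, for $\tau=\Gamma a$ and on the event of Lemma 3, every good block $U$ satisfies $\|\psi_1(f_U)-f^*\|_\rho\le Ca$.*

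**Proof.** Let $\|g\|_\lambda=\tau$, $f=f_\lambda+g$ and $Q=\|\omega(f)\|_U$. Write $F_U(f)-F_U(f_\lambda)=I_1+I_2+I_3+I_4$, where

$$\begin{aligned}
I_1&=\mathbb E[1_G\Delta_g]+\lambda\|f\|_K^2-\lambda\|f_\lambda\|_K^2,&
I_2&=\frac1N\sum_{i\in S}\Delta_g(x_i,y_i)-\mathbb E[1_G\Delta_g],\\
I_3&=\frac1N\sum_{i=1}^N(w_i-1_S(i))\Delta_g(x_i,y_i),&
I_4&=9Q^2-9\|\omega(f_\lambda)\|_U^2.
\end{aligned}$$

*The term $I_1$.* By (5),

$$I_1\ge\tau^2+2\Big[\int_G(f_\lambda-f^*)g\,d\rho_{\mathcal X}+\lambda\langle f_\lambda,g\rangle_K\Big]-\|1_G\,\omega(f)\|_\rho^2.$$

If $\theta=1$, then $G=\mathcal X$ and the bracket vanishes by the definition of $f_\lambda$. Otherwise $r<1/2$, and (10) bounds its absolute value by $2Ra\tau$. Since $\omega$ is $1$-Lipschitz, (10), (18) and (16) give in turn

$$\begin{aligned}
\|1_G\,\omega(f)\|_\rho^2&\le2\|1_G\,\omega(f^*+g)\|_\rho^2+Ca^2\\
&\le4\|\omega(f^*+g)\|_U^2+\tau^2/2+Ca^2\le8Q^2+\tau^2/2+Ca^2.
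\end{aligned}$$

Hence $I_1\ge\tau^2/2-8Q^2-Ca\tau$.

*The terms $I_2$ and $I_4$.* By (14), $I_2\ge-Ca\tau$. Since $\omega(f_\lambda)\le|f_\lambda-f^*|$, (16) gives $I_4\ge9Q^2-Ca^2$.

*The term $I_3$.* By (13) and (17), the weight vector $1_S$ satisfies (6). Therefore $\sum_i(1-w_i)\le|S^c|+1$, and

$$\sum_i|w_i-1_S(i)|\le2|S^c|+1\le CNa^2.$$

Also $|w_i-1_S(i)|\le w_i+1_S(i)$. We apply the Cauchy–Schwarz inequality, then (12), and then (6) for both weight vectors. This gives

$$|I_3|\le Ca\big(\|g\|_U^2+\lambda\|g\|_K^2\big)^{1/2}.$$

Pointwise, $|g|\le2+\omega(f)+|f_\lambda-f^*|$. So $\|1_{G^c}g\|_U\le Q+Ca$ by (16). Together with (17), this yields $|I_3|\le Ca(\tau+Q)$.

Adding the four bounds and using $a\le\tau$, we obtain

$$F_U(f)-F_U(f_\lambda)\ge\tau^2/2+Q^2-CaQ-Ca\tau\ge\tau^2/2-C'a\tau,$$

where $C'$ does not depend on $\tau$. For $\Gamma=2C'+2$, the right side exceeds $a^2$. By convexity, $F_U(f_\lambda+g)>F_U(f_\lambda)+a^2$ whenever $\|g\|_\lambda\ge\tau$. Thus $\|f_U-f_\lambda\|_\lambda<\tau$. Finally,

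$$\|\psi_1(f_U)-f^*\|_\rho\le\|1_G(f_U-f^*)\|_\rho+2\rho_{\mathcal X}(G^c)^{1/2}\le(\Gamma+R+2)a.\qquad\square$$

### 3.3. Deriving the Upper Bounds

**Proof of Theorems 1 and 2.** If $\lambda>1$, the error is at most $1<\lambda^r$. So let $\lambda\le1$. We first check (15).

In Theorem 1 take $c_1=260c_0$. Then $\xi<1$, and $1/(260\xi)\le m\le1/\xi$. Condition (15) follows from $\lambda^\theta\ge c_1\xi\log^3(e/\xi)$. In Theorem 2 it follows from (8) when $c_2$ is large.

Consider the blocks before corruption. They are independent, and each is good with probability at least $15/16$. By Hoeffding's inequality, at most $B/8$ of them fail to be good, with probability at least $1-e^{-B/128}\ge1-e^{-t}$. The adversary alters no block in Theorem 2, and at most $\eta N\le B/8$ blocks in Theorem 1.

A union bound with Lemma 3 shows that, with probability at least $1-4e^{-t}=1-\delta$, Proposition 2 applies to a family $\mathcal G$ of at least $3B/4$ blocks. At every $x$, at least $B/2$ of the values $\psi_1(f_U(x))$ are at least as far from $f^*(x)$ as their median is. At least $B/4$ of these come from $\mathcal G$. Therefore

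$$\frac B4\|\hat f-f^*\|_\rho^2\le\sum_{U\in\mathcal G}\|\psi_1(f_U)-f^*\|_\rho^2\le CB\lambda^{2r}.$$

Substituting the two choices of $\lambda$ proves both theorems. □

### 3.4. Deriving the Lower Bounds

We check (3) by means of $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$.

**Proof of Proposition 1.** (a) We treat the three terms of $\varepsilon$ separately, using standard testing bounds [21, Chapter 2]. The Kullback–Leibler divergence between random signs with means $\pm u$ is at most $4u^2$ for $0\le u\le1/2$.

Let $J=\lceil N^{s/(2r+s)}\rceil$ and $\mu=J^{-1/s}$. Let $X$ be uniform on the $J$ coordinate vectors of $\mathbb R^J$, scaled by $\sqrt{J\mu}\le1$. Then $L_K=\mu I$ and (3) holds. Let $Y$ be a sign with mean $\pm\mu^r/2$ at each point, so that (2) holds. Sign patterns that differ at one point give samples with divergence at most $N\mu^{2r}/J\le1$. Assouad's lemma gives mean squared error at least $c\mu^{2r}$. We may clip the estimator at $\pm\mu^r/2$, so that its error is at most $\mu^r$. The error is therefore at least $cN^{-r/(2r+s)}$ with probability bounded below.

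Next let $X\equiv1$, and let $Y$ be a sign with mean $\pm u$, where $u^2=\min\{1/4,t/(8N)\}$. By the Bretagnolle–Huber inequality, for one of the two means the error is at least $u$ with probability at least $\frac14e^{-t/2}$. This exceeds $\delta$ when $\delta<1/64$.

Finally, let $E$ be a Bernoulli variable with mean $\eta/4>0$. Take $(X,Y)=(E,\pm E)$ if $r\le1/2$, and $(X,Y)=(1,\pm2E/\sqrt\eta)$ otherwise. Then (2)–(4) hold and $\|f^*\|_\rho=\sqrt\eta/2$. With probability at least $3/4$, the adversary can set all labels to zero, and the two signs then give the same data. For one sign, the error is at least $\sqrt\eta/2$ with probability at least $3/8$.

(b) Work in dimension one, and put $k=(N+\tilde N)/N$ and $\mu=a^{1/r}$. Estimator (1) is $x\mapsto\hat\beta x$, where $\hat\beta$ is the zero of the strictly decreasing function

$$\Xi(\beta)=\frac1{kN}\sum_i\psi_\sigma(y_i^*-\beta x_i^*)x_i^*-\lambda\beta.$$

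If $\sigma\le k/8$, let $X\equiv1$ and let $Y$ be Bernoulli with mean $a$. With probability at least $1/2$, at most $2aN$ labels are nonzero. Then $\Xi(a/2)\le2a\sigma/k-\frac12\min\{\sigma,a/2\}\le0$, so $\hat\beta\le a/2$.

If $\lambda\ge2\mu$, let $X\equiv\sqrt\mu$ and $Y\equiv a$. Then $\Xi(\beta)\le a\sqrt\mu-\lambda\beta$ for $\beta\ge0$, so $\hat\beta\sqrt\mu\le a/2$.

In the remaining case, let $X$ be Bernoulli with mean $\mu$ and let $Y\equiv0$. Replace $\lfloor\eta N\rfloor\ge\eta N/2$ pairs by $(1,y)$ with $y$ large. With probability at least $1/2$, at most $2\mu kN$ of the original inputs equal $1$. At $\beta=\eta/(64\mu)$ we then have $\Xi(\beta)\ge\eta\sigma/(2k)-4\mu\beta\ge0$. So the error is at least $\eta/(64\sqrt\mu)=a/2$. □

The proof of Theorem 3 replaces a periodic function by a polynomial on most of the input space and treats the rest as corruption. This idea comes from hardness results for halfspaces [22–24]. Cosine labels were derived from continuous learning with errors in [25], and the counting argument for queries follows [26]. The additional step here is to rescale and dilute the instance so that (2) and (3) hold, which is where $r<1/2$ is used.

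**Proof of Theorem 3.** *Step 1: parameters.* Let $\kappa$ be the constant of (H) in part (a), and let $\kappa=1/40$ in part (b). Put

$$A=\frac{2r(2+1/s)}{1-2r},\qquad\nu=50\zeta\log(1/\zeta),$$

where $\zeta\in(0,1/50]$ is so small that

$$\frac{5b}r\big(A\nu+\zeta^2/4\big)\le\kappa.\tag{19}$$

For large $n$ set

$$W=e^{\nu n},\qquad p=W^{-A},\qquad\eta=p\,e^{-\zeta^2n/4}.$$

Since $As\ge2r$ and $2r+s\le2$, we have

$$\max\{W,1/\eta\}\le N_\eta,\qquad N_\eta^{5b}\le e^{\kappa n}.\tag{20}$$

Moreover, $\sqrt p=\eta^{\gamma_0}$ with

$$\gamma_0=\frac{A\nu}{2(A\nu+\zeta^2/4)}<\frac12.$$

Fix $\gamma$ with $\gamma_0<\gamma<\min\{1/2,2\gamma_0\}$. Then $\eta^\gamma=o(\sqrt p)$ as $n\to\infty$.

As $r\to0$ we have $A=O(r)$, so $\zeta=\sqrt{\kappa r/(5b)}$ satisfies (19) for small $r$. This choice gives $\gamma\le4A\nu/\zeta^2=O(\sqrt r\log(1/r))$.

*Step 2: a polynomial lift.* For a unit vector $v\in\mathbb R^n$, let $g_v(z)=\cos(6\sqrt n\langle v,z\rangle)$ and

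$$E_v=\{z:\|z\|\le2\sqrt n,\ |\langle v,z\rangle|\le\zeta\sqrt n\}.$$

The Gaussian measure of $E_v^c$ is at most $3e^{-\zeta^2n/2}$. Let $P$ be the Taylor polynomial of the cosine of order $q=\lfloor50\zeta n\rfloor$. On $E_v$,

$$\big|g_v(z)-P(6\sqrt n\langle v,z\rangle)\big|\le\Big(\frac{6e\zeta n}{q+1}\Big)^{q+1}\le e^{-50\zeta n}.\tag{21}$$

Define

$$\Psi(z)=W^{-1/(2s)}\,5^{-q/2}\Big(\tbinom qj^{1/2}(z/\sqrt n)^{\otimes j}\Big)_{j=0}^q$$

for $\|z\|\le2\sqrt n$, and $\Psi(z)=0$ otherwise. The map $\Psi$ does not depend on $v$. It takes values in a space of symmetric tensors of dimension $d=\binom{n+q}q$, and $\|\Psi(z)\|^2\le W^{-1/s}$ by the binomial theorem.

Since $x\mapsto(37n/x)^x$ increases on $(0,n]$, we have $(37n/q)^q\le W$. Consequently,

$$d\le(2en/q)^q\le W,\qquad5^{q/2}\sum_{j\le q}\frac{(6n)^j}{j!}\le5^{q/2}(6en/q)^q\le W.$$

The coefficient of degree $j$ in $P$ is at most $1/j!$ in absolute value. Expanding $P$ therefore gives $\beta_v\in\mathbb R^d$ with $\|\beta_v\|\le W^{1+1/(2s)}$ and

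$$\langle\beta_v,\Psi(z)\rangle=e^{-1/2}P(6\sqrt n\langle v,z\rangle)\quad\text{for }\|z\|\le2\sqrt n.$$

*Step 3: the clean distribution $\rho_v$.* Draw $z\sim N(0,I_n)$. Independently, with probability $p$ let $X=1_{E_v}(z)\Psi(z)$, and otherwise let $X=0$. Let $Y$ be a sign with conditional mean $f^*(X)=\langle\beta_v,X\rangle$. By (21), $|f^*(X)|\le1$ for large $n$. Since $\mathbb Eg_v^2\ge1/2$ and $1/(2e)>1/6$, for large $n$ we also have

$$p/6\le\|f^*\|_\rho^2\le p.$$

The operator $L_K$ has at most $W$ nonzero eigenvalues, each at most $W^{-1/s}$. Hence (3) holds with $C_0=1$. Hölder's inequality in the eigenbasis gives

$$\|L_K^{-r}f^*\|_\rho^2\le\|f^*\|_\rho^{2(1-2r)}\|\beta_v\|^{4r}\le p^{1-2r}W^{2r(2+1/s)}=1.$$

Thus $\rho_v\in\mathcal P_\eta$.

*Step 4: the observed distribution.* Transform a pair $(z,\varphi)$ as follows. With probability $p$, output $\Psi(z)$ and a sign with mean $\cos\varphi$. Otherwise output $0$ and a fair sign. Let $\mathbb Q_v$ be the resulting law when the hidden vector is $v$, and let $\mathbb Q_0$ be the law when $\varphi$ is uniform. Under $\mathbb Q_0$, the label is a fair sign independent of the input.

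For hidden vector $v$, we have $\mathbb E(\cos\varphi|z)=e^{-1/2}g_v(z)$. By (21), $\mathbb Q_v$ and $\rho_v$ can be coupled so that they disagree with probability at most

$$p\big(3e^{-\zeta^2n/2}+e^{-50\zeta n}\big)=o(\eta).\tag{22}$$

If $\|\hat f-f^*\|_\rho\le\eta^\gamma$ under $\rho_v$, then for large $n$,

$$\int y\,\psi_1(\hat f(x))\,d\mathbb Q_v\ge\|f^*\|_\rho^2-\|f^*\|_\rho\,\eta^\gamma-o(\eta)\ge p/10.\tag{23}$$

Under $\mathbb Q_0$, this integral is zero for every $\hat f$.

*Step 5: part (a).* Suppose that an algorithm as in (a) attains $\gamma$. Run it on transformed pairs, and obtain its unlabeled points by dropping the labels of further transformed pairs. Stop any computation that exceeds its time bound, and use the value $0$ in that case.

Suppose that the pairs have law $\mathbb Q_v$, and couple them with draws from $\rho_v$. By (22) and Markov's inequality, with probability $1-o(1)$ at most a fraction $\eta$ of the labeled pairs differ, and none of the at most $1/\eta$ unlabeled points differs. The input is thus within total variation $o(1)$ of a legitimate one, in which the adversary applies the coupling whenever its budget allows. So (23) holds with probability at least $1/2-o(1)$.

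Now average $y\,\psi_1(\hat f(x))$ over $\lceil\eta^{-2}\rceil$ fresh transformed pairs, and accept if the average exceeds $p/20$. Given $\hat f$, the average has standard deviation at most $\eta=o(p)$. The test accepts with probability at least $1/2-o(1)$ under every $\mathbb Q_v$, and with probability $o(1)$ under $\mathbb Q_0$.

Computing $\Psi$ takes time $d\cdot\mathrm{poly}(n)$. By (20), the whole test runs in time at most $N_\eta^{b+4}\le e^{\kappa n}$ for large $n$. This contradicts (H).

*Step 6: part (b).* Two independent random unit vectors satisfy $|\langle u,v\rangle|>1/2$ with probability at most $2e^{-n/8}$. So there is a set $\mathcal V$ of $\lfloor e^{n/20}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. For distinct $u,v\in\mathcal V$,

$$0\le\mathbb Eg_ug_v=\tfrac12\big(e^{-18n\|u-v\|^2}+e^{-18n\|u+v\|^2}\big)\le e^{-18n}.$$

The Gram matrix of $(g_v)_{v\in\mathcal V}$ therefore has norm at most $2$.

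For a query $\chi$, put $\bar\chi(z)=\frac12[\chi(\Psi(z),1)-\chi(\Psi(z),-1)]$. Then $|\bar\chi|\le1$ and $\int\chi\,d(\mathbb Q_v-\mathbb Q_0)=pe^{-1/2}\,\mathbb E[g_v\bar\chi]$. Hence

$$\sum_{v\in\mathcal V}\Big(\int\chi\,d(\mathbb Q_v-\mathbb Q_0)\Big)^2\le2.$$

So $\int\chi\,d\mathbb Q_0$ is a valid answer for all but at most $2N_\eta^{2b}$ vectors $v$.

Fix the random seed of the algorithm and answer every query according to $\mathbb Q_0$. Append the query $y\,\psi_1(\hat f(x))$. By (20), all the answers are valid for a fraction $1-o(1)$ of $\mathcal V$. For these $v$, the integral in (23) is at most $N_\eta^{-b}\le\eta=o(p)$, so the error exceeds $\eta^\gamma$.

By (22), each $\mathbb Q_v$ is an admissible corruption of $\rho_v$. Averaging over the seed gives a vector $v$ for which the algorithm succeeds with probability $o(1)$. □

## 4. Discussion

On clean samples, Theorem 1 shows that unlabeled data improve the rate in $N$ by at most a logarithmic factor. Under corruption, and for $r<1/2$, they change the exponent that efficient algorithms can reach. A nearly linear number of clean inputs yields the minimax error through convex programs. Without them, no polynomial number of corrupted labeled pairs does so in polynomial time.

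For general algorithms, this last statement is conditional on (H). The hard instances have growing dimension, so they do not exclude better supervised methods for a particular fixed kernel. Our tuning uses $r$, $s$, the scale in (4) and an upper bound on $\eta$. The best exponent available to efficient supervised algorithms remains open, as does the exact number of clean unlabeled points within the range given in Remark 3.
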